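# FINITE-DIMENSIONAL STARTING SETS DO NOT SUFFICE FOR THE GRADIENT CONSTRUCTION OF LJUSTERNIK-SCHNIRELMANN CRITICAL VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The gradient method of Kratochvíl and Nečas obtains the $k$-th Ljusternik-Schnirelmann value $\gamma_k$ of an even functional by iterating a compact set of order (genus) at least $k$. It assumes a gap in the critical values below $\gamma_k$. We construct a strictly convex functional on $\ell^2$, with Lipschitz and strongly continuous gradient, for which no finite-dimensional set of order at least $k$ yields $\gamma_k$, for any $k\ge4$. The best value obtainable from sets of dimension $D$ always tends to $\gamma_k$ as $D\to\infty$, but further examples show that for $k\ge4$ it can do so arbitrarily slowly. For $k\le3$, sets of dimension $k-1$ always approximate $\gamma_k$.*

**Résumé.** — *On construit sur $\ell^2$ une fonctionnelle paire, strictement convexe, à gradient lipschitzien et fortement continu, pour laquelle la méthode de Kratochvíl et Nečas n'atteint la valeur $\gamma_k$, $k\ge4$, à partir d'aucun compact de dimension finie et d'ordre au moins $k$. L'erreur optimale en dimension $D$ tend vers zéro, mais peut le faire arbitrairement lentement.*

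## 1. INTRODUCTION

For an even functional $g$ on a Hilbert space, the Ljusternik-Schnirelmann theory produces solutions of

$$\mu x-g'(x)=0,\qquad \|x\|=1,$$

at levels $\gamma_1\ge\gamma_2\ge\dots$. The number $\gamma_k$ is the supremum of $\min_K g$ over the compact symmetric subsets $K$ of the unit sphere whose order is at least $k$.

A. Kratochvíl and J. Nečas [10], discretizing a method of J. Nečas [14], apply a gradient iteration to all points of a set $K_1$ of order at least $k$. They prove that the minimum of $g$ over the iterated set tends to $\gamma_k$, provided that some interval $(\gamma_k-\varepsilon,\gamma_k)$ contains no critical value and $\min_{K_1}g>\gamma_k-\varepsilon$. For $k=2$ they suggest a great circle as $K_1$. In a computation $K_1$ has to be sampled, so its dimension is a basic measure of the cost.

The second value can be described by loops (see S. J. Fokma and J. W. Portegies [8], lemma 2.11). Minimax values over odd images of spheres are used by P. Drábek and S. B. Robinson [5]. It is known that the order of a set need not be detected by spheres mapped into it (see P. E. Conner and E. E. Floyd [4] and T. Matsushita [12]). Those examples are finite complexes, so they leave open whether some other finite-dimensional starting set always works.

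We show that the answer is negative under the standing assumptions of [10], when no gap is assumed. Let $\gamma_k^D$ be the best value obtainable, by any odd continuous process, from sets of dimension at most $D$ and order at least $k$. Always $\gamma_k^D\to\gamma_k$ as $D\to\infty$, and $\gamma_k^{k-1}=\gamma_k$ for $k\le3$ (theorem 2.1). Neither statement can be improved:

- For each $n\ge4$ and each sequence $\varepsilon_D\to0$ in $(0,1/20]$, there is a functional with $1$-Lipschitz gradient such that $\gamma_4^D\le\gamma_n-\varepsilon_D$ for all $D$ (theorem 4.1).
- There is a single functional, with all $\gamma_k$ distinct, such that $\gamma_k^D<\gamma_k$ for all $k\ge4$ and all $D$ (theorem 5.1).

These functionals are homogeneous of degree two and of class $C^{1,1}$. For each fixed $D$, an error of fixed size also occurs for a real-analytic functional, for which the gap condition holds (corollary 4.1).

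The topological method comes from dimension theory. A. N. Dranishnikov [6, 7] used the vanishing theorem of D. W. Anderson and L. Hodgkin [1] to keep a K-theory class alive along an inverse sequence, and we do the same. Lemma 3.3 is a 2-primary version of an example of D. S. Kahn [9]. The estimate of the order of a projective space by K-theory is taken from A. Pfister and S. Stolz [15]. We know of no earlier form of lemma 3.2 or of theorems 4.1 and 5.1.

## 2. STARTING SETS OF BOUNDED DIMENSION AND THE FIRST THREE CRITICAL VALUES

Let $H$ be a real Hilbert space with unit sphere $S$. We call an even, Fréchet differentiable functional $g$ *admissible* with constant $M$ if $g'$ takes weakly convergent sequences to convergent ones and

$$0<(g'(x+h)-g'(x),h)\le M\|h\|^2\quad\text{for } h\ne0, \tag{2.1}$$

$$g(0)=0,\qquad g'(0)=0. \tag{2.2}$$

These are the hypotheses of theorem 2.1 of [10]. If $M=1$, then $0<g\le1/2$ on $S$.

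All maps below are continuous, and $\dim$ is the covering dimension. A *symmetric compactum* is a compact metrizable space $L$ with a fixed-point-free involution, written $x\mapsto-x$. Its order $\operatorname{ord}L$ is the least $k$ for which there is an odd map $L\to S^{k-1}$. This is the Krasnoselskii genus, and it agrees with the definition by coverings in [10]. An odd map $L\to L'$ gives $\operatorname{ord}L\le\operatorname{ord}L'$.

For integers $1\le k\le\dim H$ and $D\ge0$, put

$$\gamma_k^D=\sup_{L,f}\ \min_{x\in L}g(f(x)). \tag{2.3}$$

Here $L$ runs over the symmetric compacta with $\dim L\le D$ and $\operatorname{ord}L\ge k$, and $f:L\to S$ runs over the odd maps. If there is no such $L$, we put $\gamma_k^D=0$. The numbers $\gamma_k^D$ increase with $D$, decrease with $k$, and do not exceed $\gamma_k$.

The iteration of [10] is

$$x_1(x)=x,\qquad x_{j+1}(x)=\frac{x_j(x)+(2M)^{-1}g'(x_j(x))}{\|x_j(x)+(2M)^{-1}g'(x_j(x))\|}. \tag{2.4}$$

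Each $x_j(\cdot)$ is an odd map. Hence, if $\dim K_1\le D$ and $\operatorname{ord}K_1\ge k$, then

$$\min_{x\in K_1}g(x_j(x))\le\gamma_k^D\quad\text{for all } j. \tag{2.5}$$

The same bound holds for every method whose iterates are odd continuous functions of the starting point.

**THEOREM 2.1:** *If $g$ is admissible, then $\lim_{D\to\infty}\gamma_k^D=\gamma_k$ for every $k$, and $\gamma_k^{k-1}=\gamma_k$ for $k=1,2,3$.*

*Proof:* Let $t<\gamma_k$, and let $K\subset S$ be a compact symmetric set of order at least $k$ on which $g>t$. Cover $K$ by finitely many small balls with centres $\pm z_i\in K$. The nerve $P$ of this covering is a finite simplicial complex with a free involution. A symmetric partition of unity gives an odd map $K\to P$, so $\operatorname{ord}P\ge k$.

Send each vertex of $P$ to the centre of its ball, extend linearly, and normalize. If the balls are small enough, this gives an odd map $f:P\to S$ with $g\circ f>t$. Thus $\gamma_k^{\dim P}>t$, which proves the first assertion.

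Let $k=2$ or $3$. Every map $S^j\to S^{k-2}$ with $j\ge k-1$ is null-homotopic. An odd map from the $(k-1)$-skeleton of $P$ to $S^{k-2}$ would therefore extend over $P$, one pair of opposite simplices at a time. So this skeleton has order at least $k$, and $\gamma_k^{k-1}>t$. The case $k=1$ is trivial. ∎

## 3. CONSTRUCTION OF COMPACTA WHOSE ORDER IS NOT DETECTED IN FINITE DIMENSIONS

We write $KU^*$ for complex K-theory, and $KU_m^*$ for K-theory with coefficients in $\mathbb Z/m$. We shall use three known facts.

(A) *If $\pi$ is a finitely generated abelian group, $j\ge3$ and $m\ge2$, then the Eilenberg-MacLane space $K(\pi,j)$ has the $KU_m^*$ of a point* [1]; see also [7], section 7.

(B) *Let $L$ be compact metrizable with $\dim L\le D$, and let $C$ be a $D$-connected finite complex. Then every map from a closed subset of $L$ to $C$ extends to $L$, and every map $L\to C$ is null-homotopic.* This is Kuratowski's extension theorem ([11], § 53), applied to $L$ and to $L\times[0,1]$.

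(C) *Let $Z$ be the inverse limit of finite complexes $Z_0\leftarrow Z_1\leftarrow\cdots$. If a map from $Z_0$ to a sphere becomes null-homotopic on $Z$, then it does so on some $Z_j$. If the sequence consists of symmetric complexes and odd maps, and $Z$ has an odd map to $S^r$, then so has some $Z_j$.*

To see (C), place each $Z_j$ in a Euclidean ball, symmetrically in the second case. In the product of the balls, consider the sequences whose terms with indices $0,\dots,j$ form a thread. They make up compact sets which decrease to $Z$, and $Z_j$ maps into the $j$-th set by padding with zeros. Maps and homotopies into a sphere extend to neighbourhoods, and odd maps extend to odd maps. This gives both assertions.

**LEMMA 3.1:** *Let $m\ge2$, and let $B'\to B$ be a fibration over a finite complex. Suppose that its fibres are 2-connected and have only finitely many nonzero homotopy groups, all finitely generated. Then there are a finite complex $B''$ and a map $B''\to B'$ such that $KU_m^*(B)\to KU_m^*(B'')$ is injective. If $B'$ is $j$-connected, then $B''$ can be taken $j$-connected.*

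*Proof:* A fibration whose fibres have the $KU_m^*$ of a point induces an isomorphism on $KU_m^*$, by induction over the skeleta of the base. Applying this and (A) along the Postnikov tower of a fibre, we see that the fibres of $B'\to B$ have this property. Hence $KU_m^*(B)\cong KU_m^*(B')$.

The homotopy groups of $B'$ are countable, so there is a weak equivalence $C\to B'$ from a countable CW complex. If $B'$ is $j$-connected, we take the $j$-skeleton of $C$ to be a point. Write $C$ as an increasing union of finite subcomplexes $C_i$. The groups $KU_m^*(C_i)$ are finite in each degree, so the Milnor sequence gives $KU_m^*(C)=\varprojlim KU_m^*(C_i)$.

The group $KU_m^0(B)\oplus KU_m^1(B)$ is finite, so it injects at some stage $i$. Take for $B''$ a finite simplicial complex homotopy equivalent to $C_i$. ∎

**LEMMA 3.2:** *For every $n\ge4$ there are a symmetric compactum $X$ with $\operatorname{ord}X\ge n$, and odd maps $p_D:X\to Y_D$ $(D=0,1,\dots)$ into finite symmetric simplicial complexes, with the following property. Every symmetric compactum of dimension at most $D$ which has an odd map to $Y_D$ has order at most 3.*

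*Proof:* Let $C_4=\{\pm1,\pm i\}$ act on $S^{4n-3}\subset\mathbb C^{2n-1}$ by multiplication. Put

$$B=S^{4n-3}/C_4,\qquad Y=S^{4n-3}/\{\pm1\}.$$

Then $Y\to B$ is a double covering, whose involution is induced by $i$. By [2], § 2.7,

$$KU^0(B)=\mathbb Z[\zeta]\big/\big(\zeta^4-1,\ (\zeta-1)^{2n-1}\big),$$

where $\zeta$ is the line bundle of the standard character of $C_4$. Put $\theta=(\zeta^2-1)^{n-1}$. The substitution $\zeta=i$ sends $\theta$ to $(-2)^{n-1}$, which is nonzero in $\mathbb Z[i]/(1-i)^{2n-1}$. Hence $\theta\ne0$. Fix $m$ such that $\theta$ is not divisible by $m$. Then its image in $KU_m^0(B)$ is nonzero.

The inclusion of $C_4$ in the group $S^3$ of unit quaternions gives a principal $S^3$-bundle on $B$, with a classifying map $B\to BS^3$. Let $P_D$ be the Postnikov section of $BS^3$ which retains the homotopy groups of degree at most $D$. The loop space $\Omega P_D$ has the homotopy groups $\pi_j(S^3)$ for $j<D$, and no others. It is therefore a fibre of the kind allowed in lemma 3.1.

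Starting from $B_{-1}=B$, we define finite complexes $B_D$ and maps $B_D\to B_{D-1}$. Pull back the path fibration of $P_D$ along

$$B_{D-1}\to B\to BS^3\to P_D,$$

apply lemma 3.1, and call the resulting complex $B_D$. It has two properties.

(a) The pull-back of $\theta$ to $B_D$ is nonzero, since it is nonzero in $KU_m^0(B_D)$.

(b) The map $B_D\to BS^3$ factors, up to homotopy, through a $D$-connected finite complex. Indeed, its composite with $BS^3\to P_D$ is null-homotopic. So it lifts to the homotopy fibre of $BS^3\to P_D$, which is weakly equivalent to a CW complex whose $D$-skeleton is a point. The lift lies in a finite subcomplex.

Let $Y_D\to B_D$ be the double covering induced from $Y\to B$. Let $X$ be the inverse limit of the $Y_D$, with projections $p_D$.

Suppose that $Y_D$ has an odd map to $S^{n-2}$. Then $B_D$ is covered by $n-1$ open sets on each of which the double covering is trivial. The bundle $\zeta^2$ is associated with this covering, so it is trivial on each of these sets. Hence $(\zeta^2-1)^{n-1}=0$ on $B_D$, contrary to (a). By (C), $\operatorname{ord}X\ge n$.

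Finally, let $L\to Y_D$ be odd, with $\dim L\le D$. The orbit space $\bar L$ also has dimension at most $D$. By (b) and (B), the map $\bar L\to BS^3$ is null-homotopic. Let $\tilde L\to\bar L$ be the $C_4$-covering induced from $S^{4n-3}\to B$, so that $L=\tilde L/\{\pm1\}$. The associated $S^3$-bundle is trivial, so there is a map $u:\tilde L\to S^3$ with $u(i\ell)=\mathbf i\,u(\ell)$. The unit imaginary quaternion

$$\overline{u(\ell)}\;\mathbf j\;u(\ell)$$

is unchanged by $-1\in C_4$ and changes sign under $i$. It defines an odd map $L\to S^2$. ∎

**LEMMA 3.3:** *For every $r\ge2$ there are a compact metrizable space $Z$ and a map $\alpha:Z\to S^r$ such that:*

(i) *for every $D$, the map $\alpha$ factors through a $D$-connected finite complex;*

(ii) *if $\phi:S^r\to S^r$ has odd degree, then $\phi\circ\alpha$ is not null-homotopic.*

*Proof:* Let first $r\ge3$. The suspended Hopf map $S^{r+1}\to S^r$ has order two, so it extends to a map

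$$\alpha_0:Z_0=S^{r+1}\cup_2e^{r+2}\to S^r.$$

In the mapping cone $C$ of $\alpha_0$, the operation $Sq^2$ is nonzero on $H^r(C;\mathbb Z/2)$. The integral Bockstein is nonzero on $H^{r+2}(C;\mathbb Z/2)$. The differential $d_3$ of the Atiyah-Hirzebruch spectral sequence is the composite of reduction mod 2 with these two operations [3]. So $d_3$ does not vanish on the generator of $H^r(C;\mathbb Z)$.

It follows that the generator $u$ of $\widetilde{KU}{}^r(S^r)$ does not extend to $C$. Thus $\alpha_0^*u$ is the nonzero element of $\widetilde{KU}{}^r(Z_0)=\mathbb Z/2$. If $\phi$ has odd degree, then $(\phi\alpha_0)^*u=\alpha_0^*u$, and this class is nonzero in $KU_2^r(Z_0)$.

The complex $Z_0$ is 3-connected. Given a 3-connected finite complex $Z_{j-1}$, consider its $(j+3)$-connected cover. The fibre of this cover is the loop space of a Postnikov section of $Z_{j-1}$. It is 2-connected, and its homotopy groups are finitely generated by Serre's theorem. Lemma 3.1 with $m=2$ gives a $(j+3)$-connected finite complex $Z_j$ and a map $Z_j\to Z_{j-1}$ which is injective on $KU_2^*$.

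Let $Z$ be the inverse limit, and let $\alpha$ be the composite $Z\to Z_0\to S^r$. Then (i) is clear. The map $\phi\alpha_0$ stays essential on every $Z_j$, so (ii) follows from (C).

For $r=2$, take the map $\alpha':Z\to S^3$ just constructed and put $\alpha=\eta\alpha'$, where $\eta$ is the Hopf fibration. We have $\phi\eta\simeq\eta\phi'$, where $\phi':S^3\to S^3$ has degree $(\deg\phi)^2$. If $\eta\phi'\alpha'$ were null-homotopic, then $\phi'\alpha'$ would be homotopic to a map into one fibre $S^1\subset S^3$. It would then be null-homotopic, which is impossible for odd $\deg\phi$. ∎

## 4. CONSTRUCTION OF A FUNCTIONAL WITH ARBITRARILY SLOW APPROXIMATION

From now on $H=\ell^2$, with orthonormal basis $e_1,e_2,\dots$. Put

$$\Psi(c)=\frac{c}{2(1+c)},\qquad c\ge0.$$

This function is increasing, and $\Psi(1)=1/4$.

**LEMMA 4.1:** *Let $\mathcal F$ be a family of quadratic forms with $0<q(v)\le\|v\|^2$ for $v\ne0$. Suppose that $R(v)=\max_{q\in\mathcal F}q(v)$ exists for every $v$, and that $R(v_j)\to0$ whenever $v_j\to0$ weakly. Then*

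$$g(v)=\tfrac12\min_{u\in H}\{R(u)+\|v-u\|^2\}$$

*is admissible with $M=1$ and homogeneous of degree two. Moreover, for $v\in S$:*

(i) *$g(v)\le\Psi(R(v))$;*

(ii) *$g(v)\ge\Psi(c)$ if $v$ is a linear combination of eigenvectors of one form $q\in\mathcal F$ with eigenvalues at least $c$.*

*Proof:* The functional $R$ is convex and continuous. It is strictly convex, as one sees by choosing a form which attains the maximum at the midpoint of a segment.

By Moreau's theorem [13], the minimizer $u(v)$ is unique and $g$ is convex and Fréchet differentiable. Moreover $g'(v)=v-u(v)$ is a subgradient of $R/2$ at $u(v)$, and

$$(g'(v)-g'(v'),v-v')\ge\|g'(v)-g'(v')\|^2 .$$

In particular $g'$ is 1-Lipschitz. If $g'(v)=g'(v')$, then strict convexity gives $u(v)=u(v')$, and so $v=v'$. This proves (2.1). Evenness, homogeneity and (2.2) are clear.

The function $\sqrt g$ is a seminorm, and $g\le R/2$. Therefore $v_j\to v$ weakly implies $g(v_j)\to g(v)$. The standard inequality for a convex functional with 1-Lipschitz gradient now gives

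$$\tfrac12\|g'(v_j)-g'(v)\|^2\le g(v_j)-g(v)-(g'(v),v_j-v)\to0 .$$

For (i), take $u=v/(1+R(v))$. For (ii), write $q(u)=(Tu,u)$ and replace $R$ by $q$. This gives $g(v)\ge\frac12(T(I+T)^{-1}v,v)\ge\Psi(c)$. ∎

Let $Q(v)=\sum\lambda_iv_i^2$, where $1\ge\lambda_1\ge\lambda_2\ge\dots>0$ and $\lambda_i\to0$. For $w\in S$ put

$$q_w(v)=(w,v)^2+\tfrac15Q\big(v-(w,v)w\big).$$

This form is positive definite, is at most $\|v\|^2$, and has $w$ as an eigenvector with eigenvalue 1. For a compact set $W\subset S$ put

$$R_W(v)=\max_{w\in W}q_w(v),\qquad \sigma_W(v)=\max_{w\in W}|(w,v)|.$$

Then

$$R_W(v)\le1-\tfrac45\big(1-\sigma_W(v)^2\big)\quad\text{for } v\in S, \tag{4.1}$$

$$R_W(v)\le\tfrac75\sigma_W(v)^2+\tfrac25Q(v)\quad\text{for } v\in H. \tag{4.2}$$

By (4.2), $R_W(v_j)\to0$ whenever $v_j\to0$ weakly.

**THEOREM 4.1:** *Let $n\ge4$, and let $\varepsilon_0,\varepsilon_1,\dots$ be numbers in $(0,1/20]$ tending to zero. Then there is an admissible functional on $\ell^2$, with $M=1$ and homogeneous of degree two, such that*

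$$\gamma_1=\dots=\gamma_n=\tfrac14,\qquad \gamma_4^D\le\tfrac14-\varepsilon_D\quad\text{for every } D.$$

*In particular $\gamma_k-\gamma_k^D\ge\varepsilon_D$ for $4\le k\le n$.*

*Proof:* Take $X$, $Y_D$ and $p_D$ from lemma 3.2, and give $X$ a metric $d$ invariant under the involution. We shall map $X$ into $S$ so that a neighbourhood of the image, of size independent of the complexity of $Y_D$, still maps to $Y_D$.

Realize $Y_D$ as a symmetric polyhedron in a Euclidean space. For some $\rho_D>0$, its closed $\rho_D$-neighbourhood has an odd retraction onto it. Choose $\delta_0\ge\delta_1\ge\dots>0$ with $\delta_0<\min d(x,-x)$ and

$$d(x,x')<\delta_D\ \Longrightarrow\ \|p_D(x)-p_D(x')\|\le\rho_D. \tag{4.3}$$

For each $D$, cover $X$ by open balls of radius $\delta_D/2$ with centres $\pm z_1,\dots,\pm z_{N_D}$. Put

$$b_i(x)=\big(\delta_D/2-d(x,z_i)\big)_+-\big(\delta_D/2-d(x,-z_i)\big)_+ .$$

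Opposite balls are disjoint, so the vector $b(x)\in\mathbb R^{N_D}$ is never zero. The map $\kappa_D=b/\|b\|$ is odd. If $b_i(x)b_i(x')>0$, then $x$ and $x'$ lie in the same ball. Hence

$$d(x,x')\ge\delta_D\ \Longrightarrow\ (\kappa_D(x),\kappa_D(x'))\le0 .$$

Put $T_0=1$, and $T_D=20\max_{j\ge D}\varepsilon_j$ for $D\ge1$. Identify $H$ with the Hilbert sum of the spaces $\mathbb R^{N_D}$, and define

$$w(x)=\Big(\sqrt{T_D-T_{D+1}}\;\kappa_D(x)\Big)_{D\ge0}.$$

This is an odd map $X\to S$. Since the $\delta_D$ do not increase,

$$d(x,x')\ge\delta_D\ \Longrightarrow\ (w(x),w(x'))\le1-T_D. \tag{4.4}$$

Let $W=w(X)$, and apply lemma 4.1 to the forms $q_w$, $w\in W$, with $\lambda_i=2^{-i}$. Then $g\le1/4$ on $S$ and $g=1/4$ on $W$. As $\operatorname{ord}W\ge n$, we get $\gamma_1=\dots=\gamma_n=1/4$.

Fix $D$ and put $t=(1-T_D/2)^{1/2}$. Note that $\Psi(1-s)\le\frac14-\frac s8$ for $0\le s\le1$. If $v\in S$ and $\sigma_W(v)\le t$, then (4.1) gives

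$$g(v)\le\Psi\big(1-\tfrac25T_D\big)\le\tfrac14-\tfrac1{20}T_D\le\tfrac14-\varepsilon_D .$$

Thus, for every $v$ in $U=\{v\in S:\ g(v)>\frac14-\varepsilon_D\}$, the open set

$$A(v)=\{x\in X:\ (v,w(x))>t\}$$

is nonempty. If $x,x'\in A(v)$, then $\|w(x)+w(x')\|>2t$. So $(w(x),w(x'))>2t^2-1=1-T_D$, and (4.4) gives $d(x,x')<\delta_D$.

Let $\nu$ be a symmetric probability measure on $X$ with full support. The formula

$$F(v)=\frac{\int\big((v,w(x))-t\big)_+\,p_D(x)\,d\nu(x)}{\int\big((v,w(x))-t\big)_+\,d\nu(x)}$$

defines an odd map on $U$. Its value is an average of $p_D$ over $A(v)$, so by (4.3) it lies within $\rho_D$ of $Y_D$. Composing with the retraction, we obtain an odd map $U\to Y_D$.

By lemma 3.2, a symmetric compactum of dimension at most $D$ with an odd map into $U$ has order at most 3. Hence $\gamma_4^D\le\frac14-\varepsilon_D$. ∎

**COROLLARY 4.1:** *For every $n\ge4$ and every $D$ there is a real-analytic admissible functional on some $\mathbb R^N$, with $M=1$ and with finitely many critical values on the sphere, such that $\gamma_4^D\le\gamma_n-1/25$.*

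*Proof:* Apply theorem 4.1 with $\varepsilon_D=1/20$ for the given $D$, and restrict $g$ to the span of $e_1,\dots,e_N$. This does not increase $\gamma_4^D$. The normalized projections onto this span converge to the identity uniformly on $W$. So the $n$-th value of the restriction tends to $1/4$ as $N\to\infty$.

Fix a large $N$, convolve with a Gaussian of small variance, and subtract the value at the origin. The result is real-analytic and admissible with $M=1$. It is uniformly as close to the restriction on the sphere as we wish, so $\gamma_n$ and $\gamma_4^D$ change as little as we wish. A real-analytic function on a compact analytic manifold has finitely many critical values [16]. ∎

For this functional the gap condition of [10] holds at every level. Nevertheless, by (2.5), the minimum over the iterates of any set of order at least 4 and dimension at most $D$ stays at least $1/25$ below each of $\gamma_4,\dots,\gamma_n$.

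## 5. CONSTRUCTION OF ONE FUNCTIONAL FOR ALL THE CRITICAL VALUES FROM THE FOURTH ON

In theorem 4.1 the first $n$ values coincide. We now show that multiplicity is not the cause of the failure, and that all $k\ge4$ can fail together.

**THEOREM 5.1:** *Let $1/4\ge t_1>t_2>\dots$ and $t_k\to0$. Then there is an admissible functional on $\ell^2$, with $M=1$ and homogeneous of degree two, such that $\gamma_k=t_k$ for every $k$, and*

$$\gamma_k^D<\gamma_k\quad\text{for every } k\ge4 \text{ and every } D.$$

*Proof:* Define $c_k\in(0,1]$ by $\Psi(c_k)=t_k$. In the form $Q$, take $\lambda_k=c_k$ for $k\le3$, and $c_{k+1}<\lambda_k<c_k$ for $k\ge4$. Let $E_k$ be the span of $e_1,\dots,e_k$, with $E_0=\{0\}$, and identify $S^{k-1}$ with $S\cap E_k$.

For each $k\ge4$, take $\alpha:Z\to S^{k-2}$ from lemma 3.3. Choose an embedding $\beta$ of $Z$ in the Hilbert cube

$$\{v\in E_k^\perp:\ 0\le v_i\le2^{-i}\sqrt{\lambda_i}\ \text{ for } i>k\}.$$

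By the Cauchy-Schwarz inequality, $(\beta(z),v)^2\le Q(v)/3$ for all $v$. Put

$$w(z,s)=\sin s\;\alpha(z)+\cos s\;\frac{e_k+s\beta(z)}{\|e_k+s\beta(z)\|},\qquad z\in Z,\quad 0\le s\le\pi/2 .$$

The image $W_k\subset S$ of this map is a compact cone with vertex $e_k$, attached to $S^{k-2}$ by $\alpha$. For $v\in E_k^\perp$ we have $\sigma_{W_k}(v)^2\le Q(v)/3$. So (4.2) gives

$$R_{W_k}(v)\le Q(v)\quad\text{for } v\in E_k^\perp. \tag{5.1}$$

Let $\mathcal F$ consist of $Q$ and of all the forms $c_kq_w$ with $k\ge4$ and $w\in W_k$. Since $c_k\to0$ and $Q$ is positive definite, lemma 4.1 applies. Let $R$ and $g$ be the resulting functionals.

We first compute $\gamma_k$. A set of order at least $k$ meets $E_{k-1}^\perp$, since otherwise it would project to $S^{k-2}$. On $S\cap E_{k-1}^\perp$ we have

$$Q\le\lambda_k,\qquad c_jR_{W_j}\le\lambda_k\quad(j\ge4,\ j\ne k). \tag{5.2}$$

For $j<k$ this follows from (5.1), and for $j>k$ from $c_j<\lambda_k$. Hence $R\le c_k$ there, and $\gamma_k\le t_k$ by lemma 4.1 (i).

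For $k\le3$, lemma 4.1 (ii) gives $g\ge t_k$ on $S^{k-1}$, so $\gamma_k=t_k$. For $k\ge4$ it gives $g\ge t_k$ on

$$X_k=S^{k-2}\cup W_k\cup(-W_k).$$

Suppose that there were an odd map $F:X_k\to S^{k-2}$. Its restriction $\phi$ to $S^{k-2}$ would have odd degree, by Borsuk's theorem. Then $F(w(z,s))$ would be a null-homotopy of $\phi\circ\alpha$, contrary to lemma 3.3 (ii). Thus $\operatorname{ord}X_k\ge k$, and $\gamma_k=t_k$.

Now fix $k\ge4$ and $D$. Let $y$ be the orthogonal projection onto $E_{k-1}$. Choose $r=\sin s_0$, with $0<s_0<\pi/2$, so that $\sqrt{\lambda_k}+r<\sqrt{c_k}$. The square root of each form in $\mathcal F$ is a seminorm bounded by the norm. So, by (5.2), the functionals $Q$ and $c_jR_{W_j}$, $j\ne k$, are at most $(\sqrt{\lambda_k}+r)^2<c_k$ on the set

$$\Omega=\{v\in S:\ \|y(v)\|\le r\}.$$

Together with (4.1), this gives the following compactness property:

$(\ast)$ *every sequence in $\Omega$ along which $R\to c_k$ has a subsequence converging to a point of $W_k\cup(-W_k)$.*

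The set $\Gamma=\{v\in W_k:\ \|y(v)\|=r\}$ is homeomorphic to $Z$ under $z\mapsto w(z,s_0)$, and on it $y/r$ corresponds to $\alpha$. By lemma 3.3 (i), there are a $D$-connected finite complex $C$ and maps $p:\Gamma\to C$, $a:C\to S^{k-2}$ with $a\circ p=y/r$. Extend $p$ to a neighbourhood $N$ of $\Gamma$ in $S$. Shrink $N$ so that

$$\|a(p(v))-y(v)/r\|<1\quad\text{for } v\in N. \tag{5.3}$$

The $k$-th coordinate is positive on $W_k\cap\Omega$. Hence $(\ast)$ yields an $\varepsilon\in(0,c_k)$ such that every $v\in\Omega$ with $R(v)>c_k-\varepsilon$ satisfies

$$v_k\ne0,\qquad\text{and}\qquad v\in N\ \text{ if } \|y(v)\|=r,\ v_k>0. \tag{5.4}$$

Let $L$ be a symmetric compactum with $\dim L\le D$. Let $f:L\to S$ be odd, with $g\circ f>\Psi(c_k-\varepsilon)$. Then $R\circ f>c_k-\varepsilon$. By (5.4), $f^{-1}(\Omega)$ is the union of two disjoint closed sets $L_+$ and $-L_+$, where the $k$-th coordinate of $f$ is positive on $L_+$. Moreover $f$ maps

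$$L_0=\{x\in L_+:\ \|y(f(x))\|=r\}$$

into $N$.

By (B), the map $p\circ f:L_0\to C$ extends to $L_+$. Hence so does $a\circ p\circ f:L_0\to S^{k-2}$. By (5.3), the latter map is homotopic on $L_0$ to $(y\circ f)/r$. Borsuk's homotopy extension theorem now extends $(y\circ f)/r$ from $L_0$ to a map $L_+\to S^{k-2}$.

Use this map on $L_+$, its odd reflection on $-L_+$, and $y\circ f/\|y\circ f\|$ where $\|y\circ f\|\ge r$. These fit together to an odd map $L\to S^{k-2}$, so $\operatorname{ord}L\le k-1$. Therefore

$$\gamma_k^D\le\Psi(c_k-\varepsilon)<\gamma_k. \qquad ∎$$

**COROLLARY 5.1:** *Let $g$ be the functional of theorem 5.1, and let $k\ge4$. For every compact symmetric set $K_1\subset S$ of finite dimension and of order at least $k$, the iteration (2.4) satisfies*

$$\lim_{j\to\infty}\ \min_{x\in K_1}g(x_j(x))<\gamma_k .$$

*Proof:* The limit exists, because $g$ does not decrease along the iteration [10]. It is at most $\gamma_k^{\dim K_1}$ by (2.5). ∎

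Thus the gap condition cannot be removed from corollary 3.1 of [10], even if the starting set may be chosen, with full knowledge of $g$, among all finite-dimensional compact symmetric sets of the required order.
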